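# Uniform Noise without Shape Restrictions: Flexible Learning in Monotone Concave Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a decision-maker who can choose any experiment about a real state does best by observing the state plus independent uniform noise. We study monotone concave problems: payoffs are additively separable and concave in finitely many actions, and each ideal action rises with the state. We first identify the continuous experiments that are at least as valuable, in all such problems, as every experiment with smaller pairwise total variation distances. They are exactly those whose signals truncate the prior to an interval, and uniform noise is the only additive noise with a density that qualifies. Next, for any prior and any nondecreasing, lower semicontinuous price of precision, we construct an explicit cost such that uniform noise is optimal in every monotone concave problem if and only if information is at least that costly. A prior-free version extends the cost of Achim and Ozbek (2025) from state-invariant symmetric unimodal noise to all experiments. Under a full-support prior, no posterior-separable cost meets the bound unless it charges the same for every positive precision. Finally, we characterize the optimal precision and determine when the prior-free cost selects a unique limit among monotone equilibria of a binary-action global game.

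## 1 Introduction

Economists model costly learning in two ways. In much applied work, an agent observes the state plus independent noise and pays to make the noise smaller. In the literature following Sims (2003), she designs her signal freely and pays according to a cost function defined on all experiments. The first approach is tractable because the choice is a single number. The second is attractive because it does not presuppose the form of the signal. It is therefore important to know when the second approach delivers the first.

Achim and Ozbek (2025) propose an answer. They price an experiment by the expected cost of its noise and state a *uniform dominance principle*: any admissible experiment can be replaced by one with uniform noise without lowering the net benefit. They suggest that this justifies the uniform signals used in global games. Their admissible noise, however, is symmetric and unimodal, so it is a mixture of uniform distributions by assumption. Their optimal width may also depend on the state, in which case the choice remains infinite-dimensional. This leaves open whether an agent who could use any signal would choose uniform noise of a single width, and which costs would lead her to do so.

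We settle both questions for *monotone concave problems*. In these problems the agent takes one or more real actions, her payoff is additively separable and concave in them, and each ideal action is nondecreasing in the state. Examples include investment with a single-crossing return and estimation with a convex loss in the error. We impose no shape or likelihood-ratio restriction on experiments.

Our first result compares experiments. Measure how well an experiment separates two states by the total variation distance between their signal distributions. In general, separating every pair of states better does not make an experiment more valuable. Theorem 1 shows that, in monotone concave problems, it does when the experiment merely truncates the prior to a random interval. It also shows that no other experiment that is continuous in total variation has this property. Among additive noises with a density, this singles out the uniform distribution.

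Our main result is Theorem 2. Fix a prior and a nondecreasing, lower semicontinuous price for the precision of uniform noise. Define the *covering cost* of an experiment as the price of the cheapest lottery over precisions that separates almost every pair of states at least as well. Then uniform noise is optimal in every monotone concave problem if and only if each experiment costs at least its covering cost. The cost function need not be linear, convex or independent of the prior.

The theorem has a positive and a negative consequence. The formula of Achim and Ozbek for state-invariant noise extends to a prior-independent, Blackwell-monotone cost on all experiments, under which uniform noise of a single width is optimal in these problems. On the other hand, at a full-support prior, the principle fails for every posterior-separable cost whose price varies across positive precisions.

We also show that the value of uniform noise in these problems is concave in precision, measured as the reciprocal of the scale. No other bounded symmetric unimodal density has this property. Lastly, for a binary-action global game, we give an exact condition on the price of precision under which monotone equilibria converge to the Laplacian threshold as costs vanish.

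### Related Literature

Most work on flexible learning uses posterior-separable costs (Caplin, Dean and Leahy, 2022). These include mutual information and the costs of Hébert and Woodford (2021) and Pomatto, Strack and Tamuz (2023). Mutual information yields Gaussian signals under a Gaussian prior and quadratic loss (Sims, 2003), but the optimal form changes with the problem. Denti, Marinacci and Rustichini (2022) argue for costs that do not depend on the prior. De Oliveira, Denti, Mihm and Ozbek (2017) recover a minimal cost from the values of decision problems by duality. Our necessity proof follows that idea. What is new is the solution of the dual problem in terms of pairwise distances.

Lehmann (1988) compares experiments with monotone likelihood ratios in monotone problems; see also Persico (2000), Quah and Strulovici (2009) and Kim (2023). Jewitt (2007) shows that Lehmann's order amounts to Blackwell dominance on every pair of states. Our comparison uses one number for each pair, and neither experiment needs monotone likelihood ratios. Bounding risk through binary tests goes back at least to Ziv and Zakai (1969). The nested matching that makes our bound exact is familiar from transport with concave costs (McCann, 1999).

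Similar questions arise in differential privacy. Ghosh, Roughgarden and Sundararajan (2012) show that geometric noise is optimal for a large class of users under a likelihood-ratio constraint. Under a total variation constraint, Geng, Ding, Guo and Kumar (2019) obtain uniform noise with an atom at zero, but they optimize only over symmetric unimodal additive noise.

Radner and Stiglitz (1984) and Chade and Schlee (2002) show that the value of information often fails to be concave. Whitmeyer (2024) restores concavity by choosing the experiment optimally for each problem and each budget. Here a single family of experiments has a concave value across all priors and all monotone concave problems.

Morris and Yang (2022) is closest to our application. They show that equilibrium selection in coordination games turns on whether optimal choice rules are continuous, and we use their translation argument. One of their examples charges for the maximal slope of a binary choice rule, which leads to the rules generated by uniform noise. That example is the binary-action antecedent of Propositions 2(i) and 3.

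## 2 Model

A decision-maker faces a state $\theta\in\mathbb R$ drawn from a prior $F$, which may be any Borel probability measure. She chooses an experiment, observes its signal and then acts.

### 2.1 Experiments

An *experiment* $P=\{P_\theta\}$ is a Markov kernel from $\mathbb R$ to a standard Borel signal space $S$. We write $\mathcal E$ for the class of all experiments. A *test* of $P$ is a function $p(\theta)=\int\varphi\,dP_\theta$, where $\varphi:S\to[0,1]$ is measurable. The total variation distance between the signal distributions in states $y$ and $x$ is
$$
d_P(y,x)=\sup_{E}|P_x(E)-P_y(E)|=\max_{p\text{ a test of }P}\,[p(x)-p(y)].
$$
The supremum can be taken over a fixed countable algebra of events, so $d_P$ is measurable. We call $P$ *continuous* if $d_P(y,x)\to0$ as $y\to x$, for every $x$. Adding independent noise with a density to the state always gives a continuous experiment.

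For $0<L<\infty$, the *uniform experiment* $H_L$ with *precision* $L$ reports $\theta+X$, where $X$ is independent of $\theta$ and uniform on $(-\frac1{2L},\frac1{2L})$. The experiment $H_0$ reveals nothing and $H_\infty$ reveals the state. For every $L\in[0,\infty]$ and $y<x$,
$$
d_{H_L}(y,x)=\min\{L(x-y),1\}.
$$

**Definition 1.** $P$ is an *interval experiment* if there are a $\sigma$-finite measure $\nu$ on $S$ and open intervals $I(s)$ with measurable endpoints such that
$$
P_\theta(ds)=\mathbf 1\{\theta\in I(s)\}\,\nu(ds)\qquad\text{for all }\theta .
$$

The intervals may be empty or unbounded. After the signal $s$, the posterior is the prior conditioned on $I(s)$. Every $H_L$ with $L<\infty$ is an interval experiment. So is $\tau(\theta)+X$, with $\tau$ continuous and nondecreasing and $X$ uniform.

The mixture $P\alpha P'$ runs $P$ with probability $\alpha$ and $P'$ otherwise, and discloses which was run. Similarly, a *lottery* is a probability measure $\mu$ on $[0,\infty]$, and $H_\mu$ draws $L$ from $\mu$, discloses it and runs $H_L$. States at distance $r>0$ are then separated by
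$$
m_\mu(r)=\int\min\{Lr,1\}\,d\mu(L).
$$

### 2.2 Costs of information

A *cost* is any function $C_F:\mathcal E\to[0,\infty]$. Our only maintained assumption concerns its values on uniform experiments.

**Assumption 1.** The *price schedule* $K(L)=C_F(H_L)$ is nondecreasing and lower semicontinuous on $[0,\infty]$, and $K(0)=0$.

In particular, $K(L)\to K(\infty)$ as $L\to\infty$. Fixed costs and capacity constraints are allowed.

**Definition 2.** A lottery $\mu$ *covers* $P$ at the prior $F$ if
$$
d_P(y,x)\le m_\mu(x-y) \tag{1}
$$
for $F\otimes F$-almost all pairs $y<x$. The *covering cost* is
$$
C_F^*(P)=\min\Big\{\int K\,d\mu:\ \mu\text{ covers }P\text{ at }F\Big\}.
$$
The *prior-free covering cost* $C^*(P)$ is defined in the same way, with (1) required for all $y<x$.

Lemma 1 in the Appendix shows that both minima are attained.

### 2.3 Benefits of information

**Definition 3.** A *monotone concave problem* consists of a product $\mathcal A$ of finitely many compact intervals and a utility $u(\theta,a)=\sum_i u_i(\theta,a_i)$ such that, for each $i$:

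1. $u_i$ is measurable in $\theta$, and $\int\max_{a_i}|u_i(\theta,a_i)|\,dF<\infty$;
2. $u_i$ is continuous and concave in $a_i$;
3. $u_i(\theta,\cdot)$ has a maximizer that is nondecreasing in $\theta$.

Call a function $g$ *single crossing* if $g(y)<0<g(x)$ implies $y<x$. The simplest monotone concave problem is a *bet*, in which $a\in[0,1]$ and $u=ag(\theta)$ for an integrable single-crossing $g$.

The gross benefit of $P$ is the expected utility under an optimal decision rule,
$$
B_F(P)=\mathbb E\Big[\max_{a\in\mathcal A}\mathbb E[u(\theta,a)\mid s]\Big].
$$
We write $B_F^0=B_F(H_0)$. The following representation underlies all of our results.

**Proposition 1.** *For every prior $F$ and every monotone concave problem, there is a finite measure $\Gamma$ on $\{(y,x):y<x\}$, with marginals absolutely continuous with respect to $F$, such that*
$$
B_F(P)\le B_F^0+\int d_P\,d\Gamma\qquad\text{for all }P\in\mathcal E. \tag{2}
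$$
*Equality holds for every interval experiment and for $H_\infty$.*

*Proof.* See Appendix. ∎

To see the idea, take a bet and match its losses with its gains, starting at the crossing point and moving outward. This splits the bet into two-state problems. An agent who could act separately in each of them would earn the right side of (2). Usually she cannot, because one signal may favor the higher state in one pair and the lower state in another. But the pairs are nested, so an interval never creates such a conflict.

## 3 Optimal Experiments

The decision-maker maximizes the net benefit $V_F(P)=B_F(P)-C_F(P)$ over $\mathcal E$. We begin by isolating the property that distinguishes uniform noise. We then find all costs under which it is optimal, and finally describe the optimum.

### 3.1 Comparison of Experiments

Write $P\succeq Q$ if $B_F(P)\ge B_F(Q)$ for every prior and every monotone concave problem. Bets on two states show that $P\succeq Q$ requires $d_P\ge d_Q$. The next theorem says when this is also sufficient.

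**Theorem 1.** *For a continuous experiment $P$, the following are equivalent:*

*(i) $P$ is an interval experiment;*

*(ii) $P\succeq Q$ for every $Q\in\mathcal E$ with $d_Q\le d_P$.*

*If $P$ reports $\theta+X$, where $X$ is independent of $\theta$ and has a density, these conditions hold if and only if $X$ is uniform on an interval.*

*Proof.* See Appendix. ∎

Suppose that an agent is limited only in how well she can tell each pair of states apart. If she uses uniform noise, no other signal with the same pairwise distances would serve her better in any monotone concave problem. If she uses Gaussian noise, or any other non-uniform density, some such signal is strictly better in some such problem.

### 3.2 Uniform Dominance Principle

We say that $C_F$ satisfies *uniform dominance* if, in every monotone concave problem with prior $F$, some $H_L$ with $L\in[0,\infty]$ maximizes $V_F$ over all of $\mathcal E$. The definition includes the existence of an optimum, and the width of the noise cannot depend on the state.

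**Theorem 2 (Unrestricted Uniform Dominance).** *Let $F$ be any prior and let $C_F$ satisfy Assumption 1. Then $C_F$ satisfies uniform dominance if and only if*
$$
C_F(P)\ge C_F^*(P)\qquad\text{for all }P\in\mathcal E .
$$

*Proof.* See Appendix. ∎

By Proposition 1, a lottery that covers $P$ is at least as valuable as $P$, and the best precision in that lottery yields at least the lottery's net benefit. For the converse, we take an experiment priced below its covering cost and construct finitely many simultaneous bets in which it beats every uniform experiment.

**Corollary 1.** *A prior-independent cost $C$ satisfying Assumption 1 satisfies uniform dominance at every prior if and only if $C\ge C^*$. The cost $C^*$ itself has price schedule $K$, is Blackwell monotone and is convex under mixtures.*

Every price schedule therefore has a least prior-independent extension under which flexible learning reduces to a choice of precision. In two leading cases this extension has a closed form.

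Let
$$
\Lambda(P)=\sup_{y<x}\frac{d_P(y,x)}{x-y},
$$
and let $\hat m_P$ be the smallest concave function $m:(0,\infty)\to[0,1]$ such that $d_P(y,x)\le m(x-y)$ for all $y<x$. A nonnegative concave function on $(0,\infty)$ is nondecreasing. We can thus define the *equivalent noise* of $P$ as the symmetric random variable $X_P$, with values in $[-\infty,\infty]$, such that
$$
\Pr(|X_P|\le r/2)=\hat m_P(r)\qquad\text{for all }r>0.
$$

**Proposition 2.**

*(i) If $K$ is convex, then $C^*(P)=K(\Lambda(P))$.*

*(ii) Let $c$ be even, continuous and nonincreasing on $\mathbb R_+$, with $c(\pm\infty)=0$. Let $K(L)=L\int_{-1/(2L)}^{1/(2L)}c(x)\,dx$, with $K(0)=0$ and $K(\infty)=c(0)$. Then*
$$
C^*(P)=\mathbb E\,c(X_P).
$$
*If $P$ adds independent noise $X$ with an even unimodal density, then $X_P$ has the same distribution as $X$.*

*Proof.* See Appendix. ∎

Part (ii) recovers the cost $\mathbb E\,c(X)$ of Achim and Ozbek on their state-invariant experiments. An experiment outside that class is charged for its equivalent noise. With this extension, their principle holds in monotone concave problems against all experiments, at every prior and with no bound on the noise. By Corollary 1, no cheaper prior-independent extension works.

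Linearity in mixtures, which drives their argument, cannot be retained on the full domain.

**Corollary 2.** *Let $F$ have full support. Suppose that $C_F$ satisfies Assumption 1, gives Blackwell-equivalent experiments the same cost, and satisfies*
$$
C_F(P\tfrac12P')\ge\min\{C_F(P),C_F(P')\}\qquad\text{for all }P,P'.
$$
*If $C_F$ satisfies uniform dominance, then $K$ is constant on $(0,\infty]$.*

The Appendix contains proofs of both corollaries. A posterior-separable cost is the expectation of a function of the posterior, so it is linear in mixtures. The displayed inequality therefore holds for every such cost and for every increasing transformation of one.

When $K$ is convex, the principle also holds without concavity of payoffs.

**Proposition 3.** *Let $\mathcal A\subset\mathbb R$ be compact. Let $u$ be measurable in $\theta$ and continuous in $a$, with $\int\max_a|u|\,dF<\infty$. Suppose that $u(\cdot,a')-u(\cdot,a)$ is single crossing whenever $a<a'$. Then $B_F(P)\le B_F(H_{\Lambda(P)})$ for all $P$. Hence, if $K$ is convex and $C_F\ge C^*$, then $V_F(P)\le V_F(H_{\Lambda(P)})$.*

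*Proof.* See Appendix. ∎

For general $K$, concavity of payoffs cannot be replaced by single crossing.

**Example 1.** The states $-\eta,0,\eta$ are equally likely. Actions $1,2,3$ lose one unit in states $\eta,0,-\eta$, respectively, and pay zero otherwise. All payoff differences are single crossing. Let the cost be $C^*$, with $K(\infty)=1/4$.

Consider the experiment that names one of the two false states at random, and that treats states outside the support like state $0$. It avoids all losses. Its distances are at most $1/2$, so it is covered by an even lottery between $L=0$ and $L=\infty$. Its net benefit is therefore at least $-1/8$.

The net benefit of $H_L$ is $-\frac13(1-2L\eta)_+-K(L)$. This is at most $-1/6$ when $L\le1/(4\eta)$. For small $\eta$, it is also below $-1/8$ when $L>1/(4\eta)$.

### 3.3 Characterization

Let $\rho$ be the image of $\Gamma$ under $(y,x)\mapsto x-y$. By Proposition 1, the value of precision $L$ is
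$$
W(L)\equiv B_F(H_L)=B_F^0+\int\min\{Lr,1\}\,d\rho(r). \tag{3}
$$
Thus $W$ is concave, and it is continuous on $[0,\infty]$. The prior and the payoffs affect the choice of precision only through $\rho$, which records how much is at stake at each distance.

**Theorem 3.** *Consider a monotone concave problem and a cost that satisfies Assumption 1 and uniform dominance.*

*(i) If $K$ is finite and convex on $[0,\infty)$ and differentiable at $L\in(0,\infty)$, then $H_L$ is optimal if and only if*
$$
\int_{r<1/L}r\,d\rho(r)\ \le\ K'(L)\ \le\ \int_{r\le1/L}r\,d\rho(r).
$$

*(ii) Suppose that $F$ has full support, the action is one-dimensional, and each state has a unique ideal action. Suppose also that $W-K$ has a unique maximizer $L$, and that $0<L<\infty$. Then every optimal experiment and decision rule induce the same joint distribution of state and action as $H_L$ does under an optimal rule.*

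*Proof.* See Appendix. ∎

The condition in (i) is both necessary and sufficient. Under the hypotheses of (ii), every optimizing agent behaves as if her noise were uniform.

**Example 2.** Let $F$ be uniform on $[0,1]$, and let $u=-(a-\theta)^2$ with $a\in[0,1]$. The construction in Proposition 1 gives $d\rho=\frac12r(1-r)\,dr$ on $(0,1)$. Let $K(L)=\lambda L$. If $\lambda>1/24$, the agent learns nothing. If $0<\lambda<1/24$, the optimal width $w=1/L$ is the unique solution in $(0,1)$ of $w^3/6-w^4/8=\lambda$.

The concavity in (3) is special to uniform noise.

**Proposition 4.** *Let $X$ have a bounded, even density that is nonincreasing on $\mathbb R_+$. If the value of the signal $\theta+X/L$ is concave in $L\ge0$ in every bet on two states, then $X$ is uniform.*

*Proof.* See Appendix. ∎

## 4 Global Games

A continuum of players decide whether to invest. When a fraction $\ell$ invests, the gain from investing is $\pi(\ell,\theta)$. We assume that $\pi$ is bounded, continuous and strictly increasing in both arguments, and that $\pi(1,\underline\theta)=0=\pi(0,\overline\theta)$ for some $\underline\theta<\overline\theta$. The prior has a positive, bounded and continuous density $f$. The *Laplacian threshold* $\theta^*$ solves $\int_0^1\pi(\ell,\theta^*)\,d\ell=0$.

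Players acquire conditionally independent signals at cost $\lambda C^*$, where $\lambda>0$ and $K$ is finite on $[0,\infty)$. Since $C^*$ is Blackwell monotone, a strategy can be described by the probability $q(\theta)$ of investing, viewed as a binary experiment. A *monotone equilibrium* is a nondecreasing $p:\mathbb R\to[0,1]$ such that $q=p$ maximizes
$$
\int\pi(p(\theta),\theta)\,q(\theta)\,dF-\lambda C^*(q)
$$
over all measurable $q:\mathbb R\to[0,1]$. We make no claim about non-monotone equilibria.

**Theorem 4.** *In this game, let $M=\sup_{0<L<\infty}L\,[K(\infty)-K(L)]$.*

*(i) If $M<\infty$, then for each $t\in(\underline\theta,\overline\theta)$, the strategy $\mathbf 1\{\theta>t\}$ is a monotone equilibrium for all sufficiently small $\lambda$.*

*(ii) If $M=\infty$, a monotone equilibrium exists for every $\lambda$. As $\lambda\to0$, any selection of monotone equilibria converges to $\mathbf 1\{\theta>\theta^*\}$ at every $\theta\ne\theta^*$.*

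*Proof.* See Appendix. ∎

For the noise cost in Proposition 2(ii),
$$
\tfrac12\big[c(0)-c(\tfrac1{4L})\big]\le K(\infty)-K(L)\le c(0)-c(\tfrac1{2L}).
$$
Selection therefore occurs exactly when $[c(0)-c(x)]/x$ is unbounded as $x\downarrow0$. Costly noise reduction supports the usual global-game prediction when $c$ is infinitely steep at zero. When $c$ is Lipschitz, players with low costs can remove the noise entirely, and multiplicity returns.

## Appendix: Proofs

### Proof of Proposition 1

*Step 1: the bound for a bet.* The value of the bet $g$ is $b_P(g)=\sup_p\int gp\,dF$, where $p$ ranges over tests of $P$. Let $n_\pm=\int g_\pm\,dF$ and $n=\min\{n_+,n_-\}$. Define
$$
x(z)=\inf\Big\{\theta:\int_{(-\infty,\theta]}g_+\,dF\ge z\Big\},\qquad 0<z<n_+,
$$
$$
y(z)=\sup\Big\{\theta:\int_{[\theta,\infty)}g_-\,dF\ge z\Big\},\qquad 0<z<n_- .
$$
The function $x$ is nondecreasing and $y$ is nonincreasing. They carry Lebesgue measure to $g_+\,dF$ and $g_-\,dF$, respectively. After discarding a null set of indices, we have $g(y(z))<0<g(x(z'))$, and hence $y(z)<x(z')$, for all $z$ and $z'$.

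For any test $p$,
$$
\int gp\,dF=\int_0^{n_+}p(x(z))\,dz-\int_0^{n_-}p(y(z))\,dz\le(n_+-n)+\int_0^n d_P(y(z),x(z))\,dz. \tag{4}
$$
The term $n_+-n=(\int g\,dF)_+$ is the value without information. So (2) holds when $\Gamma$ is the image of Lebesgue measure on $(0,n)$ under $(y,x)$. Its marginals are bounded by $g_-\,dF$ and $g_+\,dF$. For $H_\infty$, both sides of (2) equal $n_+$.

*Step 2: equality for interval experiments.* For an interval $I$, let
$$
\chi_I(z)=\mathbf 1\{z<n_+,\ x(z)\in I\}-\mathbf 1\{z<n_-,\ y(z)\in I\},
$$
so that $\int_I g\,dF=\int\chi_I\,dz$.

We claim that $\chi_I$ does not take both signs. Suppose $\chi_I(z)=1$ and $\chi_I(z')=-1$. Then $[y(z'),x(z)]\subset I$. If $z<z'$, then $y(z)$ is defined and lies in this interval, contradicting $\chi_I(z)=1$. If $z'<z$, then $x(z')$ is defined and lies in it, contradicting $\chi_I(z')=-1$.

For an interval experiment, it follows that
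$$
b_P(g)=\int\Big(\int_{I(s)}g\,dF\Big)_+\nu(ds)=\int_0^{n_+}\nu\{s:\chi_{I(s)}(z)=1\}\,dz .
$$
For $z<n$, the last integrand is $\nu\{x(z)\in I,\ y(z)\notin I\}=d_P(y(z),x(z))$. For $n\le z<n_+$, it is $\nu\{x(z)\in I\}=1$. Thus $b_P(g)$ equals the right side of (4).

*Step 3: concave payoffs.* Values add across the coordinates of the action, so take $\mathcal A=[\underline a,\overline a]$. For interior $t$, let $g_t(\theta)$ be the right derivative of $u(\theta,\cdot)$ at $t$. It is jointly measurable and nonincreasing in $t$. By concavity, each $g_t$ is $F$-integrable, $\int|g_t(\theta)|\,dt\le4\max_a|u(\theta,a)|$, and
$$
u(\theta,a)=u(\theta,\underline a)+\int_{\underline a}^{\overline a}\mathbf 1\{a>t\}\,g_t(\theta)\,dt. \tag{5}
$$
If $g_t(y)<0<g_t(x)$, the ideal action is at most $t$ in state $y$ and exceeds $t$ in state $x$. Hence $y<x$, so $g_t$ is single crossing.

For almost every signal, $\mathbb E[g_t\mid s]$ is nonincreasing in $t$. The best action therefore collects exactly its positive part in (5), and
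$$
B_F(P)=\int u(\theta,\underline a)\,dF+\int_{\underline a}^{\overline a}b_P(g_t)\,dt. \tag{6}
$$
Let $\Gamma_t$ be the measure from Step 1 for $g_t$. The quantile functions are jointly measurable in $(t,z)$, so $\Gamma=\int\Gamma_t\,dt$ is well defined. Its mass is at most $\iint|g_t|\,dF\,dt<\infty$. Integrating Steps 1 and 2 over $t$ completes the proof. ∎

### Proof of Theorem 1

Proposition 1 shows that (i) implies (ii). Assume (ii), and write $d=d_P$.

*Step 1: a consequence of (ii).* Let $\omega$ be a mixture, with positive weights, of the measures $P_\theta$ for rational $\theta$. By continuity, $\omega$ dominates every $P_\theta$. Let $f_\theta$ be the density and $S_\theta=\{f_\theta>0\}$.

Take a state $x$ and a finite set $Y$ to its left. The function $q(\theta)=\min_{y\in Y}d(y,\theta)$ defines a binary experiment $Q$ with $d_Q\le d$. Consider a bet on $Y\cup\{x\}$ whose probability-weighted payoff is $1$ at $x$ and $-N$ at each point of $Y$. The test $q$ earns $\min_{y\in Y}d(y,x)$, while $P$ earns $\int(f_x-N\sum_{y\in Y}f_y)_+\,d\omega$. Applying (ii) and letting $N\to\infty$ gives
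$$
P_x\Big(S\setminus\bigcup_{y\in Y}S_y\Big)\ge\min_{y\in Y}d(y,x). \tag{7}
$$
The same holds if $Y$ lies to the right of $x$. In that case the negative of the payoff is single crossing, and $b_R(-g)=b_R(g)-\int g\,dF$ for every experiment $R$.

*Step 2: likelihoods are flat.* We have
$$
d(y,x)=P_x(S\setminus S_y)+\int_{S_y}(f_x-f_y)_+\,d\omega .
$$
So (7) with $Y=\{y\}$ implies $f_x\le f_y$ almost everywhere on $S_y$. By symmetry, $f_x=f_y$ almost everywhere on $S_x\cap S_y$.

Let $\nu$ have density $\sup_{\theta\in\mathbb Q}f_\theta$ with respect to $\omega$. This density is positive and finite almost everywhere, and each $P_\theta$ is the restriction of $\nu$ to $S_\theta$. The overlap $o(y,x)=\nu(S_y\cap S_x)$ equals $1-d(y,x)$, and is therefore continuous.

*Step 3: supports have no gaps.* Let $y<t<x$. By (7) with $Y=\{y,t\}$, the intersection of $S_x\setminus S_y$ and $S_x\setminus S_t$ has the measure of the smaller of the two. These sets are thus nested up to null sets. The same argument applies to $S_y\setminus S_t$ and $S_y\setminus S_x$. Hence
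$$
\nu(S_y\cap S_t\cap S_x)=\min\{o(y,x),o(t,x)\}=\min\{o(y,x),o(y,t)\}. \tag{8}
$$
Suppose that $o(t,x)<o(y,x)$. Let $t^*$ be the smallest point of $[y,t]$ with $o(t^*,x)\le o(t,x)$. Then $t^*>y$, and $o(y',x)>o(t^*,x)$ for all $y'\in[y,t^*)$. Applying (8) to $y'<t^*<x$ gives
$$
o(y',t^*)=o(t^*,x)<1.
$$
As $y'\uparrow t^*$, this contradicts continuity. Therefore $o(t,x)\ge o(y,x)$, and (8) shows that $S_y\cap S_x\subset S_t$ up to a null set.

For almost every $s$, the rationals $\theta$ with $s\in S_\theta$ consequently form a nonempty interval of $\mathbb Q$. Let $\alpha(s)$ and $\beta(s)$ be its infimum and supremum, and fix any real $\theta$. As rationals $\theta'$ decrease to $\theta$, $\mathbf 1_{S_{\theta'}}$ converges almost everywhere to $\mathbf 1\{\alpha\le\theta<\beta\}$. As they increase to $\theta$, it converges to $\mathbf 1\{\alpha<\theta\le\beta\}$. By continuity in $L^1(\nu)$, both limits equal $\mathbf 1_{S_\theta}$ almost everywhere. So does their product, $\mathbf 1\{\alpha<\theta<\beta\}$. This proves (i).

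*Step 4: additive noise.* Suppose that noise with density $h$ gives an interval experiment, and let $E=\{h>0\}$. For every $r$, we have $h(s)=h(s-r)$ for almost all $s$ at which both are positive. By Fubini's theorem, $h$ is almost everywhere constant on $E$.

For $y<t<x$, we also have $(E+y)\cap(E+x)\subset E+t$ up to a null set. By Fubini's theorem again, almost no triple $e_1<e_2<e_3$ has $e_1,e_3\in E$ and $e_2\notin E$. So $E$ is an interval up to a null set. Conversely, uniform noise on an interval satisfies Definition 1. ∎

### Proof of Theorem 2

We first restate the covering condition without null sets. For a test $p$, let $G_p$ be the set of states $\theta$ such that $(\theta,p(\theta))$ belongs to the support of the distribution of this pair under $F$. Then $F(G_p)=1$. For $\theta\in G_p$ and $\varepsilon>0$, the set
$$
N_\varepsilon(p,\theta)=\{\theta':|\theta'-\theta|<\varepsilon,\ |p(\theta')-p(\theta)|<\varepsilon\}
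$$
has positive probability. Let $D(P)$ consist of all pairs $(x-y,\ p(x)-p(y))$, where $p$ is a test of $P$ and $y<x$ belong to $G_p$.

**Lemma 1.** *The following are equivalent:*

*(a) $\mu$ covers $P$ at $F$;*

*(b) $d\le m_\mu(r)$ for all $(r,d)\in D(P)$;*

*(c) inequality (1) holds for all $y<x$ in some set of $F$-probability one.*

*The minima defining $C_F^*$ and $C^*$ are attained.*

*Proof.* Assume (a), and take $y<x$ in $G_p$. For every small $\varepsilon$, some pair in $N_\varepsilon(p,y)\times N_\varepsilon(p,x)$ satisfies (1). Since $m_\mu$ is continuous on $(0,\infty)$, letting $\varepsilon\to0$ gives (b). To obtain (c) from (b), intersect the sets $G_p$ over the countably many tests that determine $d_P$. Clearly (c) implies (a).

The set of lotteries is weakly compact. Each map $\mu\mapsto m_\mu(r)$ is continuous, and $\mu\mapsto\int K\,d\mu$ is lower semicontinuous. In both minimization problems the feasible set is closed and contains the point mass at $\infty$. ∎

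*Sufficiency.* By (3) and Assumption 1, $W-K$ is upper semicontinuous on $[0,\infty]$ and attains a finite maximum. Let $\mu$ be a cheapest cover of $P$. By Lemma 1(c) and the absolute continuity of the marginals of $\Gamma$, inequality (1) holds $\Gamma$-almost everywhere. Proposition 1 then gives $B_F(P)\le\int W\,d\mu$. If $C_F\ge C_F^*$, we obtain
$$
V_F(P)\le\int(W-K)\,d\mu\le\max_L V_F(H_L). \tag{9}
$$

*Necessity.* Suppose that $C_F(P)<k_0<C_F^*(P)$. The lotteries with $\int K\,d\mu\le k_0$ form a compact set that contains no cover of $P$. By Lemma 1(b), there are finitely many points $(r_i,d_i)\in D(P)$, $i=1,\dots,n$, such that none of these lotteries satisfies $m_\mu(r_i)\ge d_i$ for all $i$.

Consider
$$
Z=\Big\{(z,k)\in\mathbb R^n\times\mathbb R:\ \text{for some }\mu,\ z_i\le m_\mu(r_i)\text{ for all }i\text{ and }k\ge\int K\,d\mu\Big\}.
$$
This set is nonempty and convex. It is closed by compactness and lower semicontinuity, and it does not contain $(d,k_0)$. Strict separation gives $\beta\in\mathbb R^n$ and $\eta\in\mathbb R$ with
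$$
\beta\cdot d-\eta k_0>\sup_Z\,(\beta\cdot z-\eta k).
$$
Since $Z$ is closed under lowering $z$ and raising $k$, we have $\beta\ge0$ and $\eta\ge0$. Since $k\ge0$ on $Z$, the inequality survives a small increase in $\eta$. We may thus normalize $\eta=1$, which gives
$$
\sum_i\beta_id_i-k_0>\sup_L\Big[\sum_i\beta_i\min\{Lr_i,1\}-K(L)\Big]. \tag{10}
$$

Let $(r_i,d_i)$ arise from the test $p_i$ and the states $y_i<x_i$. For $\varepsilon<\min_i r_i/2$, put $Y_i=N_\varepsilon(p_i,y_i)$, $X_i=N_\varepsilon(p_i,x_i)$ and
$$
g_i=\beta_i\Big(\frac{\mathbf 1_{X_i}}{F(X_i)}-\frac{\mathbf 1_{Y_i}}{F(Y_i)}\Big).
$$
Each $g_i$ is bounded and single crossing, so $u=\sum_i a_ig_i$ on $[0,1]^n$ is a monotone concave problem. Using the tests $p_i$ gives $B_F(P)\ge\sum_i\beta_i(d_i-2\varepsilon)$. For every $L$,
$$
B_F(H_L)\le\sum_i\beta_i\min\{L(r_i+2\varepsilon),1\}\le\sum_i\beta_i\Big(\min\{Lr_i,1\}+\frac{2\varepsilon}{r_i}\Big).
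$$
By (10), $V_F(P)>\sup_L V_F(H_L)$ for small $\varepsilon$. So uniform dominance fails. ∎

### Proof of Corollary 1

We have $C^*\ge C_F^*$ for every $F$, so sufficiency follows from Theorem 2.

Suppose that $C(P)<k_0<C^*(P)$. By compactness, finitely many of the inequalities (1) exclude all lotteries with $\int K\,d\mu\le k_0$. Let $F$ be uniform on the states appearing in those inequalities. Then $C_F^*(P)>k_0$, and uniform dominance fails at $F$.

For $0<L<\infty$, a lottery satisfies (1) for $H_L$ at all pairs if and only if it is supported on $[L,\infty]$. Necessity follows by taking $x-y=1/L$, and sufficiency is immediate. The same statement is clear for $L=0$ and $L=\infty$. Hence $C^*(H_L)=K(L)$.

Garbling cannot increase $d_P$, which gives Blackwell monotonicity. Finally, $d_{P\alpha P'}=\alpha d_P+(1-\alpha)d_{P'}$, so a mixture of covers covers the mixture. This gives convexity. ∎

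### Proof of Proposition 2

(i) The point mass at $\Lambda(P)$ satisfies (1), so $C^*(P)\le K(\Lambda(P))$. Any $\mu$ satisfying (1) has $\Lambda(P)\le\int L\,d\mu$. If this integral is finite, Jensen's inequality gives $\int K\,d\mu\ge K(\Lambda(P))$. If it is infinite, then either $K\equiv0$, or $K$ grows at least linearly and $\int K\,d\mu=\infty$.

(ii) Every $m_\mu$ is concave with values in $[0,1]$. Conversely, let $m:(0,\infty)\to[0,1]$ be concave. Its right derivative decreases to zero, so it equals $\xi((r,\infty))$ for a measure $\xi$ on $(0,\infty)$. Thus
$$
m(r)=m(0+)+\int\min\{r/w,1\}\,w\,d\xi(w).
$$
It follows that $m=m_\mu$, where $\mu$ puts mass $m(0+)$ at $\infty$, mass $1-m(\infty)$ at $0$, and mass $w\,d\xi(w)$ at $1/w$. In particular, $\hat m_P=m_\mu$ for some $\mu$.

There is a finite measure $\kappa$ on $(0,\infty)$ with $c(x)=\kappa\{r:r\ge2|x|\}$. For any random variable $X$ with values in $[-\infty,\infty]$,
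$$
\mathbb E\,c(X)=\int\Pr(|X|\le r/2)\,d\kappa(r).
$$
Hence $K(L)=\int\min\{Lr,1\}\,d\kappa$ and $\int K\,d\mu=\int m_\mu\,d\kappa$. Subject to (1), this is minimized by $m_\mu=\hat m_P$, and the minimum is $\mathbb E\,c(X_P)$.

Finally, two translates of an even unimodal density cross at the midpoint of their centers. For such noise, $d_P(y,x)=\Pr(|X|\le(x-y)/2)$. This is concave in $x-y$, so it equals $\hat m_P(x-y)$. ∎

### Proof of Corollary 2

Fix $0<L<\infty$. Let $w=1/L$ and $E=\bigcup_{j\in\mathbb Z}[jw,jw+w/2)$. In every state, the signal of $H_L$ lies in $E$ with probability $1/2$. Let $P$ and $P'$ be $H_L$ conditioned on $E$ and on its complement. Then $H_L$ is Blackwell equivalent to $P\frac12P'$.

The experiment $P$ is continuous, and $d_P(w/2,w)=1$. Since $F$ has full support, any cover $\mu$ of $P$ satisfies (1) at all pairs. Thus $m_\mu(w/2)=1$, so $\mu$ is supported on $[2L,\infty]$. Theorem 2 gives $C_F(P)\ge K(2L)$. The same holds for $P'$, because $d_{P'}(0,w/2)=1$.

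Therefore $K(L)\ge K(2L)$ for every $L\in(0,\infty)$. By Assumption 1, $K$ is constant on $(0,\infty]$. ∎

### Proof of Proposition 3

The argument adapts the quantile construction of Lehmann (1988) and Quah and Strulovici (2009). Let $L=\Lambda(P)$. The cases $L=0$ and $L=\infty$ are immediate. By continuity and dominated convergence, it suffices to bound the payoff of a decision rule $\psi$ with finitely many values $a_0<\dots<a_n$.

The tests $p_k(\theta)=P_\theta(\psi\ge a_k)$, $k=1,\dots,n$, are $L$-Lipschitz and nonincreasing in $k$. Represent $H_L$ by the signal $s=L\theta+U$, with $U$ uniform on $(0,1)$. Define
$$
a(\theta,s)=a_j,\qquad j=\#\{k:s>L\theta+1-p_k(\theta)\}.
$$
Given $\theta$, this action has the same distribution as $\psi$. Given $s$, it is nonincreasing in $\theta$, because each $L\theta-p_k(\theta)$ is nondecreasing.

Any nonincreasing map from states to finitely many actions is dominated in every state by a constant action. To see this, let $a'>a$ be its values on two adjacent intervals $J_1<J_2$. By single crossing, either $a$ is weakly better than $a'$ throughout $J_1$, or $a'$ is weakly better than $a$ throughout $J_2$. Making the corresponding replacement removes one value and preserves monotonicity. The claim follows by induction.

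With $I(s)=\{\theta:0<s-L\theta<1\}$, we conclude that
$$
\int_{I(s)}u(\theta,a(\theta,s))\,dF\le\max_a\int_{I(s)}u(\theta,a)\,dF .
$$
Integrating over $s$ bounds the payoff of $\psi$ by $B_F(H_L)$. The last assertion follows from Proposition 2(i). ∎

### Proof of Theorem 3

(i) By (3), the two integrals are the right and left derivatives of $W$ at $L$. Since $W-K$ is concave, the condition characterizes its interior maximizers. Uniform dominance makes these optimal in $\mathcal E$.

(ii) Let $\mathcal L$ be the set of $L$-Lipschitz functions from $\mathbb R$ to $[0,1]$. A *ramp* is a function $\min\{1,\max\{0,L\theta+\beta\}\}$ with $\beta\in\mathbb R$. Every ramp is a test of $H_L$. Suppose that $g\le0$ to the left of $\theta_0$ and $g\ge0$ to its right. For $q\in\mathcal L$, the ramp $R$ with $L\theta_0+\beta=q(\theta_0)$ satisfies
$$
g\,(R-q)\ge0\quad\text{everywhere}. \tag{11}
$$

Let $P$ and the decision rule $\psi$ be optimal. Equality in (9) forces the cheapest cover of $P$ to be the point mass at $L$. Then $B_F(P)\le W(L)$ and $C_F(P)\ge K(L)$, so both hold with equality.

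By Lemma 1(c), each test $p_t(\theta)=P_\theta(\psi>t)$ agrees $F$-almost everywhere with a member of $\mathcal L$. By Proposition 1, $\int g_tq\,dF\le b_{H_L}(g_t)$ for all $q\in\mathcal L$. Equations (5) and (6) now show that, for almost every $t$, this version of $p_t$ maximizes $\int g_tq\,dF$ over $\mathcal L$.

We show that the maximizer is unique for almost every $t$. If $g_t(\theta)=0$, then $t$ is the ideal action in state $\theta$. By Fubini's theorem, for almost every $t$ we therefore have $g_t\ne0$ $F$-almost everywhere. Fix such a $t$. If $g_t$ takes only one sign, the unique maximizer is the constant $0$ or $1$. Otherwise, (11) and full support imply that every maximizer is a ramp. The maximizers form a convex set. But the average of two distinct ramps is not a ramp, because it lies strictly between $0$ and $1$ on a set of length greater than $1/L$. This proves uniqueness.

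For almost every $t$, then, $p_t$ is the same $F$-almost everywhere for all optimal pairs $(P,\psi)$. This determines the joint distribution of state and action. One optimal pair uses $H_L$. ∎

### Proof of Proposition 4

Let $h$ be the density, with $h(0)=h(0+)$. For $\gamma>1$, consider the bet with probability-weighted payoffs $-\gamma$ in state $0$ and $1$ in state $1$. Its value at precision $L$ is
$$
b_\gamma(L)=\int\big(h(x)-\gamma h(x+L)\big)_+\,dx .
$$
This function is concave by hypothesis, with $b_\gamma(0)=0$ and $b_\gamma(L)\to1$ as $L\to\infty$.

*Bounded support.* Let the support be $[-\bar x,\bar x]$. As $\gamma\to\infty$, $b_\gamma(L)$ converges to $\int_{\bar x-L}^{\bar x}h$, which is therefore concave in $L$. It is also convex on $[0,\bar x]$, because $h$ is nonincreasing there. So $h$ is constant on $(0,\bar x)$, and $X$ is uniform.

*Unbounded support.* Now $h>0$ everywhere, and we derive a contradiction. A bounded interval contains only finitely many points $x>0$ with $h(x-)\ge\gamma h(x+)$. Let $z$ be the first such point, with $z=\infty$ if there is none.

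Fix $0<z'<z$. For small $L$, we have $h(x)\le\gamma h(x+L)$ for all $x\le z'$. For $x\le-L$ this follows from unimodality. If it failed on $[-L,z']$ along a sequence $L\to0$, a limit point $x\in[0,z']$ would satisfy $h(x-)\ge\gamma h(x+)$, which is impossible. Hence, for small $L$,
$$
b_\gamma(L)\le\int_{z'}^\infty\big(h(x)-h(x+L)\big)\,dx\le L\,h(z').
$$
By concavity, $b_\gamma(L)\le Lh(z')$ for all $L$. Letting $z'\uparrow z$ shows that $z$ is finite, since $b_\gamma\not\equiv0$, and that $b_\gamma(L)\le Lh(z-)$. On the other hand,
$$
b_\gamma(2z)\ge\int_{-z}^zh-2z\gamma\,h(z+)\ge\int_{-z}^zh-2z\,h(z-).
$$
Combining the two bounds gives
$$
\int_{-z}^zh\le4z\,h(z-)\le8\int_{z/2}^zh .
$$
As $\gamma\to\infty$, we have $z\to\infty$, because $h(z+)\le h(0)/\gamma$. The left side then tends to one and the right side to zero, a contradiction. ∎

### Proof of Theorem 4

Against a nondecreasing $p$, the gain $g(\theta)=\pi(p(\theta),\theta)$ is strictly increasing and changes sign at a point of $[\underline\theta,\overline\theta]$. It therefore defines a bet. Every test of $H_L$ has covering cost at most $K(L)$. By Corollary 1, the best-response payoff is thus $\max_L[W(L)-\lambda K(L)]$.

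(i) Here $K(\infty)<\infty$. Let $p=\mathbf 1\{\theta>t\}$. Then $|g|f$ is bounded away from zero on $[t-1,t+1]$. Any $L$-Lipschitz test differs from $p$ by at least $1/4$ on an interval of length $\min\{1,1/(4L)\}$ adjacent to $t$. So, for some $\eta>0$ and all $L$,
$$
W(\infty)-W(L)\ge\eta\min\{1,1/L\}.
$$
We also have
$$
K(\infty)-K(L)\le\max\{M,K(\infty)\}\min\{1,1/L\}.
$$
For small $\lambda$, the precision $L=\infty$ is therefore optimal, and $p$ is a best response to itself.

(ii) *Best responses are Lipschitz.* Let $N=\sup|\pi|\cdot\sup f$. A ramp centered at the crossing point shows that $W(\infty)-W(L)\le N/L$. Since $M=\infty$, there are finite $0<L_0<\bar L$, independent of $p$, with
$$
\lambda[K(\bar L)-K(L_0)]>N/L_0 .
$$
No $L\ge\bar L$ is optimal. By the argument for (9), the cheapest prior-free cover of any best response is supported on $[0,\bar L]$. Every best response is therefore $\bar L$-Lipschitz. By (11), some best response is a ramp or a constant.

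*Existence.* Let $\mathcal P$ be the set of nondecreasing $\bar L$-Lipschitz functions from $\mathbb R$ to $[0,1]$. It is convex, and it is compact under locally uniform convergence. The gross payoff is jointly continuous on $\mathcal P\times\mathcal P$ and linear in $q$. The cost $C^*$ is finite on $\mathcal P$. It is also convex and lower semicontinuous there, since covers can be mixed and passed to weak limits.

The correspondence of best responses within $\mathcal P$ thus has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem, it has a fixed point. This is an equilibrium, because $\mathcal P$ contains an unrestricted best response to each of its members.

*Selection.* Let $p_n$ be monotone equilibria for $\lambda_n\to0$. Let $g_n$ be the associated gains and $t_n$ their crossing points. Pass to any subsequence along which $t_n$ converges, and call the limit $t$. For every finite $L>0$, optimality gives
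$$
\int|g_n|\,\big|p_n-\mathbf 1\{\theta>t_n\}\big|\,dF\le N/L+\lambda_nK(L).
$$
The left side therefore tends to zero.

Since $p_n$ is continuous, $\pi(p_n(t_n),t_n)=0$. For $|\theta-t_n|\ge\varepsilon$, it follows that
$$
|g_n(\theta)|\ge\min\big\{|\pi(\ell,\tau\pm\varepsilon)-\pi(\ell,\tau)|:\ \ell\in[0,1],\ \tau\in[\underline\theta,\overline\theta]\big\}>0 .
$$
As $f>0$ and $p_n$ is monotone, $p_n(\theta)\to\mathbf 1\{\theta>t\}$ for all $\theta\ne t$.

Translating a strategy does not change its cost. Following Morris and Yang (2022), we differentiate the payoff from $p_n(\cdot+\varepsilon)$ at $\varepsilon=0$, which is justified because $p_n$ is Lipschitz. This yields
$$
\int\pi(p_n(\theta),\theta)\,f(\theta)\,p_n'(\theta)\,d\theta=0 .
$$
The measures $p_n'\,d\theta$ concentrate at $t$, and $\pi f$ is bounded and continuous. The left side therefore equals
$$
f(t)\int\pi(p_n(\theta),t)\,p_n'(\theta)\,d\theta+o(1),
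$$
which converges to $f(t)\int_0^1\pi(\ell,t)\,d\ell$. Hence $t=\theta^*$. Since this holds for every convergent subsequence of $(t_n)$, the result follows. ∎
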